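# The evaluation complexity of large-scale symmetric nonlinear equations with small convex elements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonlinear equations whose Jacobian is symmetric and uniformly positive definite, with condition number $\kappa$. The equations are assembled from convex element functions of at most $d$ unknowns, and each unknown occurs in a bounded number of elements. One evaluation returns the values and gradients of all elements at one point; arithmetic is not counted. Two results are proved. (i) For fixed $d$, a deterministic Jacobian-free algorithm reduces the residual by a factor $\epsilon$ with $O(\kappa^{1/2-1/(d+2)}\log^5(n\kappa)\log(\kappa/\epsilon))$ evaluations. (ii) In a dimension $n$ polynomial in $\kappa$, every randomized method needs $\Omega(\kappa^{1/2-14/(d-2)}/\log^6\kappa)$ evaluations to reduce the residual by a factor $1/\kappa$, even if it receives all derivatives. This bound is nontrivial for $d\ge31$. Thus, up to factors logarithmic in $n\kappa$, the optimal exponent of $\kappa$ is $\frac12-\Theta(1/d)$.

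**Keywords:** nonlinear equations; large-scale; sparse Jacobian; partial separability; global convergence; oracle complexity

## 1 Introduction

We consider the system

$$e(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $n$ is large and the Jacobian $\nabla e(x)$ is symmetric, with eigenvalues in $[\mu,L]$ and $\mu>0$. Put $\kappa=L/\mu$. Then $e=\nabla f$ for a strongly convex function $f$. No Lipschitz condition is imposed on the Jacobian.

Huang [1] proposed a conjugate gradient phase followed by a quasi-Newton phase for such systems, in order to avoid computing Jacobians. Eight of the ten test problems in [1] have diagonal, bidiagonal or tridiagonal Jacobians, but neither phase uses this. Large systems are typically assembled from small pieces, in the form studied by Griewank and Toint [2]:

$$e=\nabla f,\qquad f(x)=\sum_{j=1}^J f_j(x_{S_j}),\qquad 1\le|S_j|\le d. \tag{1.2}$$

We take the *elements* $f_j$ to be convex. An *evaluation* at $x$ returns $f_j(x_{S_j})$ and $\nabla f_j(x_{S_j})$ for all $j$. We ask how many evaluations this structure can save when the initial point is arbitrary. The known results are as follows.

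(i) Accelerated gradient methods need $O(\sqrt\kappa\log(\kappa/\epsilon))$ evaluations [3]. Dimension-free bounds for indefinite symmetric systems were recently given in [4]. These results do not use (1.2).

(ii) Nesterov's tridiagonal example [3] shows that $\sqrt\kappa$ is optimal for methods that move in the span of past residuals. Lower bounds for arbitrary methods [5–7] hide the problem by an unknown rotation, which destroys sparsity.

(iii) A Jacobian with a known pattern and $s$ nonzeros per row is determined by $s$ matrix-vector products [8, 9]. Sparse *linear* systems therefore need only $s+1$ evaluations, whatever their condition number. For nonlinear systems, this idea and partitioned quasi-Newton updates [2] lead to fast local convergence.

(iv) Interior point methods for (1.2) take about $\sqrt n$ iterations when element barriers are available [10]. The closest earlier work is that of Dong *et al.* [11], whose method makes a nearly linear number of calls to single elements. Those calls are sequential, so the resulting bound on evaluations still grows polynomially with $n$.

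For large $n$, these results leave everything between a polylogarithmic count and $\sqrt\kappa$ possible. Our contributions are the following, where each unknown occurs in a bounded number of elements.

- For every fixed $d$, the exponent $1/2$ is improved to $1/2-1/(d+2)$, with only polylogarithmic dependence on $n$ (Theorem 3.1). For $d=2$ this gives $\kappa^{1/4}$.
- In sufficiently high dimension, no method has an exponent below $1/2-14/(d-2)$, even with exact Jacobians (Theorem 4.1). The hard Jacobians have a known pattern with at most $d+2$ nonzeros per row. The bound thus also covers sparse Newton and sparse quasi-Newton methods.
- Elements of size $O(\log\kappa)$ already require $\Omega(\sqrt\kappa/\log^6\kappa)$ evaluations.

The outer iteration is a level method [12, 13]. Its element models start from a table in the spirit of Dudley's polytope approximation [14]. They are refined by continuous exponential weights, analyzed with the shrinking argument of [15]. The new step is Lemma 3.3, which shows that the modeling errors of an element hardly accumulate under averaging. The lower bound uses Nemirovski's principle of revealing a problem stage by stage [16] and the polynomial designs of [17].

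Section 2 states the algorithms and Section 3 analyzes them. Section 4 proves the lower bound, and Section 5 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm and $\kappa\ge2$.

## 2 Algorithm

The sub-algorithm treats one rescaled element. This is a convex function $\phi:\mathbb R^d\to\mathbb R$ with $\phi(0)=0$, $\nabla\phi(0)=0$ and a $\beta$-Lipschitz gradient. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. If $U$ is the set of points at which $\phi$ has been evaluated, define

$$\hat\phi(x)=\max_{u\in U}\{\phi(u)+\nabla\phi(u)^T(x-u)\}, \tag{2.1}$$

$$G=\{(y,b)\in\mathbb B\times\mathbb R:\ y^Tu-\phi(u)\le b\le3\ \text{ for all }u\in U\}. \tag{2.2}$$

Thus $G$ describes affine functions $y^Tx-b$ that may still be minorants of $\phi$.

To *resolve* a convex function $h$ to accuracy $\tau$ means to evaluate it at points of $2\mathbb B$ until the following holds. The least value found is within $\tau$ of the minimum over $2\mathbb B$ of the maximum of the computed tangent planes.

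For a probability density on $\mathbb R^{d+1}$ with mean $\bar g$ and covariance $\Sigma$, the *test points* are the $2d+2$ points $\bar g\pm v/10$, where $v$ is a column of $\Sigma^{1/2}$. Put $\theta=1/(404(d+1))$.

**Element algorithm (sub-algorithm)**

*Step 0:* Given $\delta\in(0,1]$ and an integer $T\ge1$, start with $U=\{0\}$. Choose a $\sqrt\delta$-net $\mathcal W\subset2\mathbb B$ of $2\mathbb B$ with at most $(5/\sqrt\delta)^d$ points. For each $w\in\mathcal W$, resolve $\phi(u)+\frac12\|u\|^2-w^Tu$ to accuracy $\delta/(2+2\beta)$. Let $G_0$ be the set (2.2), and let $k:=1$.

*Step 1:* Let $\nu_k$ be the probability density on $G_{k-1}$ proportional to $\exp(\theta\delta^{-1}\sum_{i<k}X_i)$. For each of its test points $(y,b)$, resolve $\phi(u)-y^Tu$ to accuracy $\delta/T$. Denote the updated (2.1) and (2.2) by $\hat\phi_k$ and $G_k$.

*Step 2:* Receive a point $v^k$. If $v^k\notin\mathbb B$, stop. Otherwise define

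$$X_k(y,b)=y^Tv^k-b-\hat\phi_k(v^k)-\delta/T .$$

*Step 3:* If $k=T$, stop. Otherwise let $k:=k+1$ and go to Step 1.

For the main algorithm, suppose that each unknown occurs in at most $\Delta$ elements. Set

$$\delta=\kappa^{-1/(d+2)},\qquad \varepsilon_T=\frac{\delta}{T}\Big(7+\theta^{-1}\ln\big(3(T/\delta)^{d+1}\big)\Big),\qquad m=\lceil\log_4(n\Delta\kappa)\rceil .$$

Let $T=2^q$ be the least power of two for which

$$70(q+1)\sqrt{\Delta\kappa}\,\varepsilon_T<1. \tag{2.3}$$

**Algorithm 1 (Main algorithm)**

*Step 0:* Given $x_0$ and $\epsilon\in(0,1)$, let $c:=x_0$ and $\Gamma:=\|e(x_0)\|^2/(2\mu)$.

*Step 1:* If $2L\Gamma\le\epsilon^2\|e(x_0)\|^2$, return $c$. Otherwise put $D=\sqrt{2\Gamma/\mu}$. For each $j$ and each pair $M=2^{-i}D$, $\rho=2^{-i'}LD$ with $0\le i,i'\le m$, start a copy of the sub-algorithm with $\beta=2^m$ and

$$\phi(u)=\frac{f_j(c_{S_j}+Mu)-f_j(c_{S_j})-M\nabla f_j(c_{S_j})^Tu}{\rho M}.$$

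*Step 2:* For $k=1,\dots,T$, do the following.

- Execute Step 1 of every copy that has not stopped. Let $\hat f_{j,k}$ be the maximum of all tangent planes of $f_j$ computed so far.
- Form
$$\Omega_k=\Big\{x:\ \|x-c\|\le D,\ \sum_j\hat f_{j,k}(x_{S_j})\le f(c)-\Gamma/2\Big\}.$$
If $\Omega_k$ is empty, go to Step 4.
- Let $x^k$ be the projection of $c$ onto $\Omega_k$. Send $v^k=(x^k-c)_{S_j}/M$ to the copy $(j,M,\rho)$.

*Step 3:* Let $c:=\bar x=\frac1T\sum_{k=1}^Tx^k$.

*Step 4:* Let $\Gamma:=3\Gamma/4$ and go to Step 1.

**Remark** (i) The elements can be colored with $d\Delta$ colors so that elements of one color have no common unknown. One evaluation then serves one request from every element of a color.

(ii) The projections, centroids and covariances involve only known data. We assume that they are computed exactly and do not count their cost.

## 3 Convergence analysis

**Assumption A** The map $e$ is continuously differentiable, $\nabla e(x)$ is symmetric, and $\mu I\preceq\nabla e(x)\preceq LI$ for all $x\in\mathbb R^n$. The constants $\mu,L>0$ are known.

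**Assumption B** The representation (1.2) holds with known sets $S_j$ and convex, twice continuously differentiable $f_j$. Each index belongs to at most $\Delta$ of the sets $S_j$.

Let $x^*$ be the solution of (1.1) and $f^*=f(x^*)$. All element Hessians are positive semidefinite, so each has norm at most $L$. This justifies the choice $\beta=2^m$.

**Lemma 3.1** *A differentiable convex function $h$ with $\|\nabla h\|\le H$ on $2\mathbb B$ can be resolved to accuracy $\tau$ with $O(d\log(2+H/\tau))$ calls.*

*Proof* After $t$ steps, the center of gravity method has error at most $(1-\exp(-1))^{t/d}$ times the oscillation of the objective [18, Theorem 2.1]. Run it on $h$ over $2\mathbb B$, and let $\hat h$ be the maximum of the resulting tangent planes. The same run is a valid run on $\hat h$, whose oscillation is at most $4H$. Apply the error bound to $\hat h$. □

**Lemma 3.2** *Let $\nu$ be a log-concave probability density on $\mathbb R^{d+1}$.*

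(a) *If a closed convex set $G$ misses a test point, then $\nu(G)\le3/4$.*

(b) *If an affine function $Y$ is nonpositive at all test points and at most $\theta$ on the support of $\nu$, then $\mathbb E_\nu\exp Y\le1$.*

*Proof* Linear images of $\nu$ are log-concave. A log-concave real random variable with mean $0$ and variance $1$ is nonnegative with probability at least $\exp(-1)$, and its density is at most $1$ [19, Lemmas 5.4 and 5.5]. Hence a half-space containing a test point has measure at least $\exp(-1)-1/10>1/4$. Separation gives (a).

For (b), write $Y(g)=-\alpha+v^T\Sigma^{-1/2}(g-\bar g)$. The test points give $|v_i|\le10\alpha$, so

$$\mathbb EY^2=\alpha^2+\|v\|^2\le101(d+1)\alpha^2=\alpha^2/(4\theta).$$

For $0<t\le1$ we have $Y\le tY+(1-t)\theta$ on the support. Since $\exp z\le1+z+z^2$ for $z\le1$,

$$\mathbb E\exp Y\le\exp((1-t)\theta)\Big(1-t\alpha+\frac{t^2\alpha^2}{4\theta}\Big).$$

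If $\alpha\le2\theta$, take $t=1$. Otherwise take $t=2\theta/\alpha$ and use $(1-\theta)\exp\theta\le1$. □

The next lemma holds however the points $v^k$ are chosen.

**Lemma 3.3** *Suppose that the sub-algorithm receives $v^1,\dots,v^T\in\mathbb B$, and that their average $\bar v$ satisfies $\|\nabla\phi(\bar v)\|\le1$. Then*

$$\phi(\bar v)\le\frac1T\sum_{k=1}^T\hat\phi_k(v^k)+\varepsilon_T. \tag{3.1}$$

*Proof* We first show that

$$X_k\le\delta\quad\text{on }G_0. \tag{3.2}$$

Each function resolved in Step 0 is $1$-strongly convex and has gradient $-w$ at $0$. Its unconstrained minimizer therefore lies in $2\mathbb B$. Its gradient is $(1+\beta)$-Lipschitz, so the best point $u$ found satisfies $\|u+\nabla\phi(u)-w\|\le\sqrt\delta$. Given $(y,b)\in G_0$, choose $w\in\mathcal W$ within $\sqrt\delta$ of $v^k+y$, and take the corresponding $u$. By (2.1) and (2.2),

$$X_k(y,b)\le(y-\nabla\phi(u))^T(v^k-u)\le\tfrac14\|v^k+y-u-\nabla\phi(u)\|^2\le\delta .$$

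Next, put

$$\Psi_k=\int_{G_k}\exp\Big(\theta\delta^{-1}\sum_{i\le k}X_i\Big),\qquad\text{so that}\qquad \frac{\Psi_k}{\Psi_{k-1}}=\int_{G_k}\exp(\theta X_k/\delta)\,d\nu_k .$$

If $G_k$ misses a test point of $\nu_k$, this ratio is at most $\frac34\exp\theta<1$, by (3.2) and Lemma 3.2(a). Otherwise every test point $(y,b)$ lies in $G_k$. For each of them, Step 1 has produced a point $u\in U$ with

$$\hat\phi_k(v^k)-y^Tv^k\ge\phi(u)-y^Tu-\delta/T\ge-b-\delta/T.$$

Thus $X_k\le0$ at all test points, and Lemma 3.2(b) bounds the ratio by $1$. Consequently $\Psi_T\le\Psi_0$.

Let $G^\circ=\mathbb B\times[2,3]$. Since $\phi\ge0$ and $0\in U\subset2\mathbb B$, we have $G^\circ\subset G_T\subset G_0\subset\mathbb B\times[0,3]$. Hence $\Psi_T\le3\operatorname{vol}(G^\circ)$.

Put $t=\frac1T\sum_k\hat\phi_k(v^k)+\delta/T\ge0$ and $E=\phi(\bar v)-t$. We may assume that $E>0$. Then $t<\phi(\bar v)\le\nabla\phi(\bar v)^T\bar v\le1$. By convexity, $G_T$ contains the point

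$$g=\big(\nabla\phi(\bar v),\ \nabla\phi(\bar v)^T\bar v-\phi(\bar v)\big).$$

The affine function $\sum_kX_k=T(y^T\bar v-b-t)$ equals $TE\le T$ at $g$, and it is at least $-5T$ on $G^\circ$. With $\eta=\delta/T$, it is therefore at least $TE-6\delta$ on the set $(1-\eta)g+\eta G^\circ\subset G_T$. Integration over this set gives

$$\eta^{d+1}\exp\big(\theta(TE/\delta-6)\big)\le3,$$

which is (3.1). □

The error of an element is proportional to the largest displacement that it sees. Different elements may reach their largest displacements at different iterations. The dyadic argument of Rademacher and Menshov controls all of them together.

**Lemma 3.4** *If Step 2 of Algorithm 1 produces $x^1,\dots,x^T$, then*

$$\sum_{i=1}^n\max_{k\le T}|x_i^k-c_i|^2\le(q+1)^2D^2 .$$

*Proof* Put $z^0=0$ and $z^k=x^k-c$. The sets $\Omega_k$ decrease, so the projection inequality gives

$$\|z^l-z^k\|^2\le\|z^l\|^2-\|z^k\|^2\qquad(k<l).$$

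For each of the $q+1$ dyadic partitions of $[0,T]$, the squared increments of $z$ thus sum to at most $D^2$. Each $z^k$ is a sum of at most $q+1$ distinct dyadic increments. By the Cauchy–Schwarz inequality, $\max_k|z_i^k|^2$ is at most $q+1$ times the sum of the squared $i$th coordinates of all dyadic increments. Sum over $i$. □

**Theorem 3.1** *Let Assumptions A and B hold. From any $x_0$, Algorithm 1 returns a point $x$ with $\|e(x)\|\le\epsilon\|e(x_0)\|$ after at most*

$$C(d,\Delta)\,\kappa^{\frac12-\frac1{d+2}}\,\log^5(n\kappa)\,\log(\kappa/\epsilon)$$

*evaluations of the element values and gradients.*

*Proof* We show that $f(c)-f^*\le\Gamma$ whenever Step 1 is entered. Initially this follows from strong convexity. Suppose that it holds at the start of a cycle. Then $\|x^*-c\|\le D$. If some $\Omega_k$ is empty, then $f^*>f(c)-\Gamma/2$, and the bound survives Step 4.

Otherwise put $E=f(\bar x)-f(c)+\Gamma/2$. It suffices to prove that $E\le\Gamma/4$. For each $j$, let $M_j$ and $\rho_j$ be the smallest values used in Step 1 such that

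$$M_j\ge\max_k\|(x^k-c)_{S_j}\|,\qquad \rho_j\ge\|\nabla f_j(\bar x_{S_j})-\nabla f_j(c_{S_j})\|.$$

They exist because the right-hand sides are at most $D$ and $LD$. Lemma 3.3, applied to the copy $(j,M_j,\rho_j)$, gives

$$f_j(\bar x_{S_j})\le\frac1T\sum_k\hat f_{j,k}(x^k_{S_j})+\varepsilon_TM_j\rho_j.$$

Summing over $j$ and using $x^k\in\Omega_k$, we obtain

$$E\le\varepsilon_T\sum_jM_j\rho_j. \tag{3.3}$$

Since $J\le n\Delta$ and $4^m\ge n\Delta\kappa$, Lemma 3.4 yields

$$\sum_jM_j^2\le4\Delta(q+1)^2D^2+J4^{-m}D^2\le10\Delta(q+1)^2\Gamma/\mu .$$

A convex function with an $L$-Lipschitz gradient satisfies

$$\|\nabla f_j(u)-\nabla f_j(v)\|^2\le2L\big[f_j(u)-f_j(v)-\nabla f_j(v)^T(u-v)\big].$$

Take $v=x^*_{S_j}$ and sum over $j$. Since $\nabla f(x^*)=0$, every $x$ satisfies

$$\sum_j\|\nabla f_j(x_{S_j})-\nabla f_j(x^*_{S_j})\|^2\le2L(f(x)-f^*).$$

Apply this at $c$ and at $\bar x$, where $f(\bar x)-f^*\le E+\Gamma/2$. We get

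$$\sum_j\rho_j^2\le16L(E+3\Gamma/2)+J4^{-m}L^2D^2\le L(16E+26\Gamma).$$

If $\Gamma<4E$, then (3.3) and the Cauchy–Schwarz inequality give

$$E\le\sqrt{4800}\,(q+1)\sqrt{\Delta\kappa}\,\varepsilon_TE,$$

contrary to (2.3). This proves the claim.

Since $\|e(c)\|^2\le2L(f(c)-f^*)$, the output is correct. The number of cycles is $O(\log(\kappa/\epsilon))$.

It remains to count the calls in one cycle, with constants depending on $d$ and $\Delta$. Put $\gamma=\frac12-\frac1{d+2}$. Then $\delta^{-d/2}=\delta\sqrt\kappa=\kappa^\gamma$ and $T=O(\kappa^\gamma\log^2\kappa)$. Each element has $O(\log^2(n\kappa))$ copies, and each copy resolves $O(\delta^{-d/2}+T)$ functions. By Lemma 3.2(a), all test points have $\|y\|\le1$. The resolved functions therefore have gradients bounded by $2\beta+4$ on $2\mathbb B$, and each costs $O(\log(n\kappa))$ calls by Lemma 3.1. The coloring in the Remark completes the count. □

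## 4 Lower bound

In this section an evaluation may return the values and the derivatives of all orders of every element. The letters $C$ and $c_0$ denote positive absolute constants. The auxiliary symbols of Sections 2 and 3 are no longer in use.

**Theorem 4.1** *Let $d\ge3$, and let $R\ge1$ be an integer with*

$$R\le c_0\,\kappa^{\frac12-\frac{14}{d-2}}(\log\kappa)^{-6}. \tag{4.1}$$

*There is a finite family of $C^\infty$ systems in a dimension $n\le C\kappa^{16}$ with the following properties.*

(a) *All members satisfy Assumptions A and B, with common $\mu$, $L=\kappa\mu$, common sets $S_j$, and $\Delta=2$. Their Jacobians have a common pattern with at most $d+2$ entries per row.*

(b) *For every randomized method making at most $R$ evaluations, there is a member on which its output satisfies $\|e(x)\|\le\kappa^{-1}\|e(0)\|$ with probability less than $2/3$.*

The solution will encode a hidden path. At each stage the path has two possible continuations, and small cuts in low-dimensional cones forbid one of them. A cut is visible only to a query that nearly knows its position. A system of known linear inequalities amplifies the cuts at a logarithmic cost in conditioning.

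Fix integers $r\ge1$ and $2\le\ell\le r+1$, and put

$$B=14r,\qquad a=\frac{2^{-28r/(\ell-1)}}{64\ell}.$$

Let $\mathcal Q=\mathbb F_{64}^2$, and let $\mathcal P$ be the set of graphs of polynomials of degree at most $4$ over $\mathbb F_{64}$. There are $2^{30}$ graphs. Each has $64$ points, and two distinct graphs share at most $4$ points.

At most $2^r|\mathcal P|^{r/2}$ words of $\mathcal P^r$ differ from a given word in fewer than $r/2$ positions. The Gilbert–Varshamov greedy choice therefore gives a set $\mathcal C\subset\mathcal P^r$ of $2^B$ words, any two of which differ in at least $r/2$ positions. We also label the words of $\mathcal C$ by the strings in $\{0,1\}^B$.

**Lemma 4.1** *There are unit vectors $u_h\in\mathbb R^\ell$, $h\in\mathcal C$, with nonnegative entries, such that the sets*

$$K_\emptyset=\{(y,w)\in\mathbb R\times\mathbb R^\ell:y\ge\|w\|\},\qquad K_g=\{(y,w)\in K_\emptyset:(1+a)u_g^Tw\le y+2^{-r}\}$$

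*have the following properties.*

(a) *$K_g$ contains $(0,0)$ and all points $(1,u_h)$ with $h\ne g$.*

(b) *On any given ball of radius $2^{-r-1}$, we have $\operatorname{dist}(\cdot,K_g)=\operatorname{dist}(\cdot,K_\emptyset)$ for all but at most one $g\in\mathcal C$.*

*Proof* Put $H=\lceil2^{B/(\ell-1)}\rceil$, and normalize $2^B$ distinct points of $\{1\}\times\{0,1/H,\dots,(H-1)/H\}^{\ell-1}$. For two resulting vectors $u,u'$ and a suitable index $i$,

$$1/H\le|u_i/u_1-u_i'/u_1'|\le\sqrt\ell\,(|u_i-u_i'|+|u_1-u_1'|)\le\sqrt{2\ell}\,\|u-u'\|.$$

Thus $\|u-u'\|^2\ge8a$. The inequality

$$(1+a)u_g^Tw>\|w\| \tag{4.2}$$

implies $\big\|u_g-w/\|w\|\big\|^2<2a$. For a given $w$, it therefore holds for at most one $g$. Taking $w=u_h$ proves (a).

Suppose that the two distances differ at a point of the ball. The projection of that point onto $K_\emptyset$ then violates the cut defining $K_g$. Projections are nonexpansive, and the normal of the cut has norm less than $2$. Hence the projection $(y,w)$ of the center of the ball satisfies $(1+a)u_g^Tw>y\ge\|w\|$. This is (4.2), and (b) follows. □

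A *weighted system* is a finite list of convex constraints $\xi_{I_c}\in F_c$ with weights $\omega_c>0$. The *size* and the *violation* of an assignment $\xi$ are, respectively,

$$\Big(\sum_c\omega_c\|\xi_{I_c}\|^2\Big)^{1/2},\qquad\Big(\sum_c\omega_c\operatorname{dist}(\xi_{I_c},F_c)^2\Big)^{1/2}.$$

Let $\mathcal P_*=\mathcal P\cup\{*\}$. Put $\pi(q)=1/64$ for $q\in\mathcal Q$, $\pi(p)=15/16$ for $p\in\mathcal P$, and $\pi(*)=1/16$. Extend $\pi$ multiplicatively to words. A word *fits* $h\in\mathcal C$ if its letter in each position $j$ is $*$, or $h_j$, or a point of $h_j$.

A *stage forbidding $g\in\mathcal C$* has the following variables, arranged in layers $0\le j\le r$:

- vectors $w_\alpha\in\mathbb R^\ell$ for $\alpha\in\mathcal Q^j\times\mathcal P^{r-j}$;
- scalars $y_\alpha$ for $\alpha\in\mathcal Q^j\times\mathcal P_*^{r-j}$;
- scalars $t_{h,\gamma}$ for $h\in\mathcal C$ and $\gamma\in\mathcal P_*^j$ fitting $h$.

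We write $z_h=t_{h,\emptyset}$. The constraints are listed below, for all indices for which the variables exist. Here $\beta\in\mathcal Q^{j-1}$ and $p\in\mathcal P$, and a vector inequality counts as $\ell$ scalar constraints.

| | Constraint | Weight |
|---|---|---|
| (C1) | $w_h\ge z_hu_h$ for $h\in\mathcal C$ | $1$ |
| (C2) | $w_{\beta q\gamma}\ge w_{\beta p\gamma}$ for $q\in p$ | $64^{-j}$ |
| (C3) | $(y_\alpha,w_\alpha)\in K_g$ for $\alpha\in\mathcal Q^r$ | $64^{-r}$ |
| (C4) | $\frac1{64}\sum_{q\in p}y_{\beta q\gamma}\le\frac{15}{16}y_{\beta p\gamma}+\frac1{16}y_{\beta*\gamma}$ | $\pi(\beta)\pi(\gamma)$ |
| (C5) | $y_\gamma\le t_{h,\gamma}$ if $\gamma\in\mathcal P_*^r$ has fewer than $r/2$ stars | $\pi(\gamma)$ |
| (C6) | $y_\gamma\le1$ if $\gamma\in\mathcal P_*^r$ has at least $r/2$ stars | $\pi(\gamma)$ |
| (C7) | $t_{h,\gamma'}\le t_{h,\gamma}$ if $\gamma'$ extends $\gamma$ by one letter | $\pi(\gamma')$ |

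Only (C3) depends on $g$.

Let $\sigma\in\{0,1\}^N$, and set $\sigma_k=0$ for $k\le0$. Using the binary labels, define

$$h^k=(\sigma_{k-B+1},\dots,\sigma_{k-1},\sigma_k),\qquad g^k=(\sigma_{k-B+1},\dots,\sigma_{k-1},1-\sigma_k).$$

The system $\mathcal S_\sigma$ consists of $N$ stages, the $k$th of which forbids $g^k$. They are linked by the following constraints of weight $1$:

$$z^1_{0\cdots00}+z^1_{0\cdots01}\ge1,\qquad z^k_{v0}+z^k_{v1}\ge z^{k-1}_{iv}, \tag{4.3}$$

where $2\le k\le N$, $v\in\{0,1\}^{B-1}$ and $i\in\{0,1\}$. Each scalar variable occurs in at most $C\ell$ constraints. For (C5), this holds because a word with fewer than $r/2$ stars fits at most one member of $\mathcal C$.

**Lemma 4.2** *Let $2\le N\le a2^r/16$. Then $\mathcal S_\sigma$ has a solution of size at most $C\sqrt{\ell rN}$. Moreover, every assignment with violation $\mathcal V$ satisfies*

$$z^N_{h^N}-z^N_{g^N}\ge\tfrac34-34ra^{-1}\sqrt N\,\mathcal V. \tag{4.4}$$

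*Proof* In stage $k$, put $h=h^k$. Set $y_\alpha=1$ and $w_\alpha=u_h$ whenever $\alpha$ fits $h$, set all $t_{h,\gamma}=1$, and set the other variables to zero.

Constraint (C3) holds by Lemma 4.1(a). Constraint (C4) holds because distinct graphs share at most $4$ points, and (C5) holds by the distance property of $\mathcal C$. The other constraints are immediate.

To bound the size, assign the masses $64^{-j}$, $\pi(\alpha)$ and $\pi(\gamma)$ to $w_\alpha$, $y_\alpha$ and $t_{h,\gamma}$, respectively. In each of the $3(r+1)$ layers, the masses of the nonzero variables sum to $1$. The weight of a constraint is at most $64$ times the mass of any of its variables. The squared size is thus at most $C\ell r$ per stage.

Now take any assignment. Let $V_k$ be the violation of stage $k$, including its incoming constraints (4.3), and put $g=g^k$. Define

$$W_j=\sum_\alpha64^{-j}u_g^Tw_\alpha,\qquad Y_j=\sum_\alpha\pi(\alpha)y_\alpha,$$

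where the sums run over the words of layer $j$ that fit $g$.

Every linear inequality above, including the cut in $K_g$, has a normal of norm at most $2$. Its excess is thus at most twice the distance to the constraint set. In each estimate below we average constraints whose weights sum to $1$. By the Cauchy–Schwarz inequality, each such average has excess at most $2V_k$. For the vector inequalities we also use that $u_g\ge0$ and $\|u_g\|=1$.

Constraints (C1) and (C2) give the first of the following estimates, (C3) gives the second, and (C4) with $p=g_j$ gives the third:

$$W_r\ge z_g-2(r+1)V_k,\qquad Y_r\ge(1+a)W_r-2^{-r}-2V_k,\qquad Y_0\ge Y_r-2rV_k .$$

The words of $\mathcal P_*^r$ that fit $g$ and have at least $r/2$ stars have total mass

$$\lambda\le2^r16^{-r/2}=2^{-r}.$$

For these words use (C6). For the others use (C5), followed by (C7) along their $r$ prefixes. This gives

$$Y_0\le(1-\lambda)z_g+\lambda+2(r+1)V_k .$$

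The four estimates imply $(a+\lambda)z_g\le2^{1-r}+16rV_k$. Hence

$$z^k_{g^k}\le\epsilon_k:=a^{-1}(2^{1-r}+16rV_k).$$

By (4.3), $z^k_{h^k}\ge z^{k-1}_{h^{k-1}}-\epsilon_k-2V_k$, with initial value $1$. The left side of (4.4) is therefore at least $1-2\sum_k(\epsilon_k+V_k)$. Finally, use $\sum_kV_k\le\sqrt N\,\mathcal V$ and $N\le a2^r/16$. □

We next pass to Euclidean coordinates and reduce the overlap.

**Lemma 4.3** *Under the hypothesis of Lemma 4.2, there are $n\le C2^{32r}$ and $1\le\Lambda\le Cr^2$, a subspace $V\subset\mathbb R^n$, and closed convex sets $K^\sigma\subset\mathbb R^n$ with the following properties.*

(a) *$V$ is a product of lines over groups of at most $3$ coordinates. The set $K^\sigma$ is a product over blocks of at most $\ell+1$ coordinates. For each stage $k$, exactly $2^{12r}$ factors equal $8^{-r}K_{g^k}$. All other data are independent of $\sigma$.*

(b) *$\operatorname{dist}(0,K^\sigma)\le1$, and $K^\sigma\cap V$ contains a point of norm at most $\Lambda\sqrt N$.*

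(c) *There are coordinates $i(h)$, $h\in\mathcal C$, such that for all $\sigma$ and $x$,*

$$x_{i(h^N)}-x_{i(g^N)}\ge\tfrac34-\Lambda a^{-1}\sqrt N\big(\operatorname{dist}(x,K^\sigma)+\operatorname{dist}(x,V)\big).$$

*Proof* First, rewrite each inequality (C4), which has $66$ terms, by introducing its partial sums as variables. Give the new constraints the old weight. All linear constraints now have at most three variables. The size of a solution and the constant multiplying $\mathcal V$ in (4.4) grow by at most an absolute factor.

Second, replace each variable having $t$ occurrences by $t$ copies, one for each occurrence. Join consecutive copies by equalities, whose weight $\bar\omega$ is the largest weight among those occurrences. The squared size of a solution grows by a factor at most $C\ell$. If $\xi_*$ is a designated one of the copies $\xi_1,\dots,\xi_t$, then

$$\sum_{i=1}^t\bar\omega(\xi_i-\xi_*)^2\le t^2\sum_{i<t}\bar\omega(\xi_{i+1}-\xi_i)^2 .$$

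So the designated copies form an assignment of the previous system whose violation is at most $C\ell$ times the new violation. For $z^N_h$, designate a copy that occurs in (4.3). Every variable now occurs in at most three constraints.

Finally, take one coordinate for each occurrence of a variable $\xi$ in a constraint $c$, representing $\sqrt{\omega_c}\,\xi$. Let $V$ be the set of vectors that arise from assignments, and put $K^\sigma=\prod_c\sqrt{\omega_c}F_c$. Groups correspond to variables, and blocks to constraints. On $V$, the norm equals the size and the distance to $K^\sigma$ equals the violation. Also $n\le CNr^3(2^{30}+1)^r\le C2^{32r}$.

This gives (a). It also gives (b), since the zero assignment violates only the first constraint in (4.3).

For (c), let $i(h)$ be the occurrence in (4.3) of the designated copy of $z_h^N$; its weight is $1$. Apply (4.4) to the assignment obtained from the projection $x'$ of $x$ onto $V$. Then use $\|x-x'\|=\operatorname{dist}(x,V)$ and $\ell\le r+1$. □

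*Proof of Theorem 4.1* Take

$$r=\lceil\tfrac12\log_2\kappa\rceil,\qquad\ell=\min\{d-1,r+1\},\qquad N=RB+1.$$

Then $1/a\le Cr\kappa^{14/(d-2)}$. For sufficiently small $c_0$, condition (4.1) ensures that

$$32\Lambda^2N/a\le\sqrt\kappa\le2^r \tag{4.5}$$

for every $\Lambda$ in the range of Lemma 4.3. In particular, that lemma applies.

*The systems.* Put $\mu=16/\kappa\le1$, $L=16$, and

$$F_\sigma(x)=\tfrac12\operatorname{dist}(x,K^\sigma)^2+\tfrac12\operatorname{dist}(x,V)^2+\tfrac\mu2\|x\|^2 .$$

The first term is a sum of convex elements over the blocks, each with a $1$-Lipschitz gradient. The other two terms form a sum of convex quadratic elements over the groups.

Convolve each block element with a smooth probability density supported in the ball of radius $\min\{16^{-r}/4,\ 1/(\kappa\sqrt n)\}$ about the origin. Let $e_\sigma$ be the gradient of the resulting function. Then

$$\mu I\preceq\nabla e_\sigma\preceq3I\preceq LI,\qquad \|e_\sigma(x)-\nabla F_\sigma(x)\|\le1/\kappa .$$

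Each coordinate lies in one block and one group, so (a) holds.

*The solutions are separated.* Let $x^\sigma$ minimize $F_\sigma$. Comparison with the point in Lemma 4.3(b) gives

$$\operatorname{dist}(x^\sigma,K^\sigma)+\operatorname{dist}(x^\sigma,V)\le8\Lambda\sqrt{N/\kappa}.$$

By Lemma 4.3(c) and (4.5), $x^\sigma_{i(h^N)}-x^\sigma_{i(g^N)}\ge1/2$. Changing the last bit of $\sigma$ interchanges $h^N$ and $g^N$. It therefore moves $x^\sigma$ by at least $1/\sqrt2$.

We have $\|e_\sigma(0)\|\le2$. A point $x$ that passes the residual test in (b) thus satisfies $\|\nabla F_\sigma(x)\|\le3/\kappa$, and hence $\|x-x^\sigma\|\le3/16$. So no point passes the test for both values of $\sigma_N$.

*The last bit stays hidden.* Fix a deterministic method and choose $\sigma$ uniformly. Define a simulated run, in which the $i$th query is answered with $K_{g^k}$ replaced by $K_\emptyset$ for all $k>iB$. The $i$th simulated query depends only on $\sigma_1,\dots,\sigma_{(i-1)B}$. For $k>iB$, the word $g^k$ is uniform on $\mathcal C$ and independent of these bits.

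Fix such a query and such a stage. By Lemma 4.1(b) and the choice of the smoothing radius, each of the $2^{12r}$ cone elements agrees with its simulated version near the query, except for at most one value of $g^k$. The stage therefore changes the answer with probability at most $2^{12r}/2^{14r}=4^{-r}$.

By (4.5), the real and simulated runs differ with probability at most $RN4^{-r}\le2^{-10}$. The simulated output does not depend on $\sigma_N$, so it succeeds with probability at most $1/2$. The real method succeeds with probability at most $1/2+2^{-10}<2/3$. Averaging over the random choices of a randomized method proves (b). □

Let $\mathcal N(d,\Delta,n,\kappa)$ be the least number of evaluations with which some randomized method achieves $\|e(x)\|\le\kappa^{-1}\|e(x_0)\|$ with probability at least $2/3$, on every system satisfying Assumptions A and B.

**Corollary 4.1** *Fix $d\ge31$ and $\Delta\ge2$. If $\kappa\to\infty$, $n\ge C\kappa^{16}$ and $\log n=\kappa^{o(1)}$, then*

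$$\kappa^{\frac12-\frac{14}{d-2}-o(1)}\le\mathcal N(d,\Delta,n,\kappa)\le\kappa^{\frac12-\frac1{d+2}+o(1)}.$$

*If instead $d\ge2+\log_2\kappa$, then $\mathcal N=\Omega(\sqrt\kappa/\log^6\kappa)$. Both statements hold whether or not evaluations include higher derivatives.*

*Proof* Apply Theorems 3.1 and 4.1. The hard systems extend to any larger dimension by adding elements $\frac\mu2x_i^2$. For the second statement, note that $\kappa^{14/(d-2)}\le2^{14}$. □

## 5 Conclusion

For symmetric positive definite equations with convex elements of size $d$ and bounded overlap, the optimal exponent of $\kappa$ in the evaluation count is $\frac12-\Theta(1/d)$, up to factors logarithmic in $n\kappa$. The accelerated gradient bound can be beaten for every fixed element size. For $d\ge31$, however, a positive power of $\kappa$ is unavoidable, even with exact Jacobians. Linear systems with the same sparsity need only a bounded number of evaluations.

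The coefficient of $1/d$ is not determined. The upper bound counts evaluations only, and it needs element values and a convex decomposition, which a sparse convex function need not have [20]. The lower bound applies unchanged to methods that see only assembled residuals and Jacobians. Whether the exponent $1/2$ can be beaten with that information alone remains open.
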